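\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{\bf Some sharp bounds\\[1ex] on the depth of Tukey's halfspace median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Summary}\end{center}

For $n$ points in general position in $\R^p$, the depth of the Tukey median is at most $\lfloor (n-p+2)/2\rfloor/n$, which is below $1/2$ by about $p/(2n)$. We show that the typical gap is at least of order $\sqrt{p/n}$ whenever $p\ge2$. This holds for all but an exponentially small proportion of the subsets of \emph{any} set in general position, and hence for random samples from \emph{any} distribution that gives no mass to hyperplanes. The constants are absolute and the order is optimal. The worst case bound is strengthened as well: for $p\ge3$ and $n\ge p+3$, the depth is at most $\lfloor (n-p+1)/2\rfloor/n$ unless the median region is a single observation.
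\medskip

{\small{\bf\itshape Key words:} Tukey median; maximum halfspace depth; general position; Borsuk--Ulam theorem; Sylvester--Gallai theorem}
\medskip

{\small{\bf 2020 Mathematics Subject Classification Codes:} 62H05; 62G35; 52C35; 60D05}

\section{Introduction}

A median of $n$ real numbers has at least half of them in each closed halfline that contains it. \citet{Tuk1975} used this property to define a multivariate median. Given $\X^n=\{X_1,\dots,X_n\}\subset\R^p$ with empirical measure $P_n$, the depth of a point $x$ is
\[
D(x,\X^n)=\min\{P_n(H): H\text{ is a closed halfspace containing }x\}.
\]
Let $\lambda^*=\lambda^*(\X^n)$ be the maximum of this function. The maximizers form a convex polytope $\M$, the median region, whose barycenter is the Tukey median.
\medskip

When $p\ge2$, the value $1/2$ is usually out of reach. The size of the shortfall tells an exact algorithm where to look for $\M$, and it serves as a statistic for testing angular symmetry \citep{DGC2011}. Suppose that the data are \emph{in general position}, meaning that $n>p$ and every hyperplane contains at most $p$ observations. \citet{DG1992} proved that $\lambda^*\le\lceil n/2\rceil/n$. \citet{LLZ2016} (hereafter LLZ16) sharpened this in their Theorem 1 to
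\begin{equation}\label{LLZ}
n\lambda^*\le
\begin{cases}
\lfloor (n-p+2)/2\rfloor, & \dim(\M)<p,\\
\lfloor (n-p+1)/2\rfloor, & \dim(\M)=p.
\end{cases}
\end{equation}
Later, \citet{BPS2021} showed that in every dimension and for every sample size the first value is attained by an observation of a suitable data set. \citet{PLN2022} proved that $\dim(\M)\ne p-1$ for $p\ge 2$.
\medskip

Thus no bound smaller than $\lfloor (n-p+2)/2\rfloor/n$ is valid for all data sets. The known extremal configurations are very regular, however. How deep can the median of a \emph{typical} data set be?
\medskip

The answers we know of are partial. For fixed $p$ and a fixed, sufficiently regular distribution, the depth near the median fluctuates on the scale $n^{-1/2}$ \citep{Nol1999,BH1999,Mas2002}; see \citet{MS2024} for quantitative results on normal data. The depth of a \emph{known} center of angular symmetry is distribution-free in the plane \citep{RS2002}, but not in $\R^3$ \citep{DP2023}. Learning theory gives lower bounds on $\sup_H|P_n(H)-P(H)|$ for specially constructed distributions $P$; see, e.g., \citet{KL2026}. Such a bound does not control $\lambda^*$, since the median can move out of a halfspace that holds too few points. Indeed, $\lambda^*\ge1/2$ always holds for $p=1$.
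\medskip

In this paper we prove that, for all $p\ge 2$, all $n\ge\max(p+1,5)$ and every distribution that gives no mass to hyperplanes,
\begin{equation}\label{main}
\E\lambda^*\le \frac12-c\sqrt{\frac pn},
\end{equation}
where $c>0$ is an absolute constant. The gap in \eqref{main} exceeds that in \eqref{LLZ} by a factor of order $\sqrt{n/p}$, and it has the exact order for every such distribution that is halfspace symmetric. We also obtain a tail bound whose exponent has the optimal order in each fixed dimension. Both follow from a counting theorem which, like \eqref{LLZ}, assumes only general position.
\medskip

Our second result concerns every individual data set. For $p\ge3$ and $n\ge p+3$, the smaller value in \eqref{LLZ} is a valid bound whatever the dimension of $\M$, unless $\M$ consists of one observation.
\medskip

Section 2 proves the counting theorem and its consequences for random samples. Section 3 treats the worst case. Section 4 says what remains open.

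\section{The upper bound for typical data sets}

We write $c,C$ for positive absolute constants, whose values may change from one statement to the next. A distribution is \emph{smooth} if all hyperplanes have probability zero. Samples from it are almost surely in general position. For a finite set $S\subset\R^p$ put
\[
\kappa(S)=\max_x\min_{H\ni x}|S\cap H|,\qquad \Delta(S)=|S|/2-\kappa(S),
\]
where $H$ runs over closed halfspaces. Then $\lambda^*=1/2-\Delta(\X^n)/n$. Adding a point to $S$ raises $\kappa$ by $0$ or $1$, so it changes $\Delta$ by $\pm1/2$. If $S$ is part of a set in general position, then
\begin{equation}\label{old}
\Delta(S)\ge \tfrac12\min(|S|,p)-1.
\end{equation}
For $|S|>p$ this follows from \eqref{LLZ}. Otherwise $S$ is affinely independent and $\kappa(S)\le1$.
\medskip

Four standard results will be needed. See \citet{BLM2013} for the first two, \citet{JL1984} for the third and \citet{Mat2003} for the last.
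\begin{itemize}
\item[(T1)] \emph{Bounded differences.} Let $Z$ be a function of $N$ independent variables that changes by at most $1/2$ when one of them is changed. Then $\E e^{s(Z-\E Z)}\le e^{s^2N/32}$ for all real $s$. Each of the events $\pm(Z-\E Z)\ge r$, $r>0$, has probability at most $e^{-8r^2/N}$.
\item[(T2)] \emph{The Vapnik--Chervonenkis--Dudley bound.} Let $h_H$ be $1$ on $H$ and $-1$ elsewhere. For any $y_1,\dots,y_N\in\R^p$ and independent fair signs $\sigma_i$, $\E\sup_H|\sum_i\sigma_ih_H(y_i)|\le C\sqrt{Np}$. For any $P$, $\E\sup_H|P_n(H)-P(H)|\le C\sqrt{p/n}$.
\item[(T3)] \emph{Johnson--Lindenstrauss.} For unit vectors $f_1,\dots,f_m$ in a Hilbert space and $0<\delta<1$, there are $z_1,\dots,z_m\in\R^k$ with $k\le C\delta^{-2}\log(2m)$ and $|z_i^\top z_j-\langle f_i,f_j\rangle|\le\delta$ for all $i,j$.
\item[(T4)] \emph{Borsuk--Ulam.} If $k<q$, every continuous odd map from the unit sphere of $\R^q$ to $\R^k$ has a zero.
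\end{itemize}

Our main result raises the lower bound \eqref{old} from order $p$ to order $\sqrt{Np}$ for almost all subsets of an $N$-point set.
\medskip

\textbf{Theorem 1}. There is an absolute constant $c>0$ with the following property. Let $\Y$ be a set of $N$ points in general position in $\R^p$, where $N>p\ge2$, and let $S$ be chosen uniformly among the $2^N$ subsets of $\Y$. Then
\[
\Pr\big(\kappa(S)\ge |S|/2-t\big)\le\exp\Big\{-c\Big(p+\frac{N}{t^2}\Big)\Big\},\qquad 1\le t\le c\sqrt{Np}.
\]

The proof has two parts. Part (\textbf{I}) gives the term $p$ in the exponent. Three halfspaces that cover $\R^p$ bound the depth of all points at once. We construct exponentially many, nearly uncorrelated, such triples, and use them in a second moment argument. Part (\textbf{II}) gives the term $N/t^2$ by a projection to the plane.
\medskip

We begin with the triples. Let $P$ be smooth, and take inner products and norms of functions in $L^2(P)$. Three closed halfspaces $H_1,H_2,H_3$ form a \emph{fan} if they cover $\R^p$ and the functions $a_k=h_{H_k}$ satisfy
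\[
\langle a_k,1\rangle=0,\qquad \langle a_k,a_l\rangle=-1/3\quad(k\ne l).
\]
Fans are modeled on the planar partitions into six equal sectors of \citet{BB1949}. The \emph{sign function} of the fan is $f=a_1+a_2+a_3$. It takes odd integer values and has $\|f\|^2=3-2=1$. Hence $|f|=1$ almost surely. Moreover, $\langle f,a_k\rangle=1/3$ for each $k$.
\medskip

\textbf{Lemma 1}. Let $\eta=1/144$. There are absolute constants $p_0$ and $\beta\in(0,1)$ such that every smooth $P$ on $\R^p$, $p\ge p_0$, has $m\ge e^{\beta p}$ fans whose sign functions satisfy $|\langle f_i,f_j\rangle|\le\eta$ for $i\ne j$.
\medskip

\textbf{Proof}. \textbf{(S1)}. \emph{We construct an odd continuous family of triples.} Let $q=2\lfloor p/2\rfloor$, regard $\R^q$ as a subspace of $\R^p$, and fix an orthogonal map $J$ of $\R^q$ with $J^2=-\mathrm{Id}$. For a unit vector $u\in\R^q$ put
\[
u_\theta=u\cos\theta+Ju\sin\theta,\qquad H(u)=\{x:u^\top x\ge0\},\qquad h(u)=h_{H(u)}.
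\]
Since $P$ is smooth, $u\mapsto h(u)$ is odd and continuous as a map into $L^2(P)$. Therefore $F_u(\theta)=P(h(u_\theta)\ne h(u))$ is jointly continuous in $(u,\theta)$, with $F_u(0)=0$, $F_u(\pi)=1$ and $F_{-u}=F_u$. If $u^\top x\ne0$, then $u_\theta^\top x$ changes sign exactly once for $\theta\in(0,\pi)$. It follows that
\begin{equation}\label{additive}
P\big(h(u_\theta)\ne h(u_{\theta'})\big)=F_u(\theta')-F_u(\theta),\qquad 0\le\theta\le\theta'\le\pi.
\end{equation}
Choose $0<\theta_1<\theta_2<\pi$ with $F_u(\theta_l)=l/3$, and set
\[
a_1(u)=h(u),\qquad a_2(u)=h(-u_{\theta_1}),\qquad a_3(u)=h(u_{\theta_2}).
\]
By \eqref{additive}, these elements of $L^2(P)$ do not depend on the choice of the angles, and their pairwise inner products equal $-1/3$. They are odd in $u$. They are also continuous: if $u^{(r)}\to u$, then every limit point of the corresponding angles $\theta_l^{(r)}$ solves $F_u(\theta)=l/3$.
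\medskip

The vector $u_{\theta_1}$ is a positive combination of $u$ and $u_{\theta_2}$, so the three halfspaces cover $\R^p$. They thus form a fan whenever $\langle a_k(u),1\rangle=0$ for $k=1,2,3$. In any case, $f(u)=\sum_ka_k(u)$ has norm one.
\medskip

\textbf{(S2)}. \emph{We select the fans one at a time.} A first fan exists by (T4). Suppose that $f_1,\dots,f_m$ have been selected. Take $z_1,\dots,z_m$ from (T3) with $\delta=\eta^2/2$, and define
\[
w_j(u)=\operatorname{sgn}\langle f(u),f_j\rangle\cdot\max\{|\langle f(u),f_j\rangle|-\eta,\,0\}.
\]
The map
\[
u\mapsto\Big(\langle a_1(u),1\rangle,\ \langle a_2(u),1\rangle,\ \langle a_3(u),1\rangle,\ \sum_jw_j(u)z_j\Big)
\]
is odd and continuous, and its target has dimension at most $3+C\log(2m)$. As long as this is less than $q$, it has a zero $u$, which gives a fan. Put $g=\sum_jw_j(u)f_j$ and $W=\sum_j|w_j(u)|$. Then
\[
\|g\|\ge\langle g,f(u)\rangle\ge\eta W,\qquad
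\|g\|^2\le\Big\|\sum_jw_j(u)z_j\Big\|^2+\delta W^2=\frac{\eta^2W^2}{2}.
\]
This forces $W=0$, so we may take $f_{m+1}=f(u)$. The selection continues until $3+C\log(2m)\ge p-1$, which proves the lemma. \hfill$\Box$
\medskip

The dimension reduction in (S2) is in the spirit of the ``escape through a mesh'' estimate of \citet{Gor1988}. In Part (\textbf{I}) below, a weak second moment bound is combined with concentration, a device familiar from \citet{Fri1990}.
\medskip

\textbf{Proof of Theorem 1}. For $y\in\Y$, let $\sigma_y=1$ if $y\in S$ and $\sigma_y=-1$ otherwise. These are independent fair signs.
\medskip

(\textbf{I}) \emph{There are absolute constants $p_1$ and $c_1>0$ such that}
\begin{equation}\label{partI}
\Pr\big(\Delta(S)\le c_1\sqrt{Np}\big)\le e^{-8c_1^2p}\qquad\text{for }p\ge p_1.
\end{equation}
By (T1), it is enough to show that $\E\Delta(S)\ge2c_1\sqrt{Np}$. Take $p_1\ge\max(p_0,8)$, and let $C_0\ge6/\eta$ be an absolute constant to be fixed below. If $N<C_0p$, then \eqref{old} and $\min(|S|,p)\ge p|S|/N$ give
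\[
\E\Delta(S)\ge p/4-1\ge p/8\ge\tfrac18\sqrt{Np/C_0}.
\]

Now let $N\ge C_0p$. By general position, we can center at the points of $\Y$ closed balls so small that no hyperplane meets more than $p$ of them. Let $P$ be the average of the uniform distributions on these balls, and take the $m$ fans of Lemma 1. Denote the halfspaces of the $j$th fan by $H_{jk}$, and put $a_{jk}=h_{H_{jk}}$. Define $g_j(y)=f_j(y)$ if the ball around $y$ misses the three boundary hyperplanes of this fan, and $g_j(y)=0$ otherwise. Then $|g_j|\le1$, and the second case occurs for at most $3p$ points. Comparing sums over $\Y$ with integrals with respect to $NP$, we get
\begin{equation}\label{discrete}
\Big|\sum_ya_{jk}(y)\Big|\le2p,\qquad \sum_yg_j(y)a_{jk}(y)\ge\frac N3-3p,
\end{equation}
and, for $i\ne j$,
\begin{equation}\label{overlap}
\sum_yg_i(y)g_j(y)\le\eta N+6p\le2\eta N.
\end{equation}

Put $\gamma=\sqrt{\beta p/N}<1$. Let $Q_j$ be the law of a subset that contains each $y$ independently with probability $(1-\gamma g_j(y))/2$. As the halfspaces of a fan cover $\R^p$, we have $\kappa(S)\le\max_k|S\cap H_{jk}|$, that is,
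\[
\Delta(S)\ge\min_{k=1,2,3}\Big(-\frac12\sum_{y\in S}a_{jk}(y)\Big).
\]
Under $Q_j$, each of the three variables on the right has variance at most $N/16$, and by \eqref{discrete} its mean is at least $\gamma N/12-2p$. The largest of their three deviations from their means has expectation at most $\sqrt{3N/16}$. So the mixture $Q=m^{-1}\sum_jQ_j$ satisfies
\begin{equation}\label{planted}
\E_Q\Delta\ge\gamma N/12-2p-\sqrt N/2.
\end{equation}

The density of $Q$ with respect to the uniform law is $L=m^{-1}\sum_j\prod_y(1-\gamma g_j(y)\sigma_y)$. By \eqref{overlap} and $m\ge e^{\gamma^2N}$,
\[
\E L^2=\frac1{m^2}\sum_{i,j}\prod_y\big(1+\gamma^2g_i(y)g_j(y)\big)\le\frac{e^{\gamma^2N}}m+e^{2\eta\gamma^2N}\le2e^{2\eta\gamma^2N}.
\]
For $s>0$, Jensen's inequality, the Cauchy--Schwarz inequality and (T1) give
\[
e^{s(\E_Q\Delta-\E\Delta)}\le\E\big[Le^{s(\Delta-\E\Delta)}\big]\le(\E L^2)^{1/2}e^{s^2N/16}.
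\]
Taking logarithms, optimizing in $s$ and using $\eta=1/144$, we find
\[
\E_Q\Delta-\E\Delta\le\Big(\frac N8\log\E L^2\Big)^{1/2}\le\frac{\sqrt N}2+\frac{\gamma N}{24}.
\]
With \eqref{planted}, this yields $\E\Delta\ge\sqrt{\beta Np}/24-2p-\sqrt N$. The last expression is at least $\sqrt{\beta Np}/48$ once $C_0$ and $p_1$ are large enough. This proves \eqref{partI}.
\medskip

(\textbf{II}) \emph{There is an absolute constant $c_2\in(0,1)$ such that, for all $p\ge2$,}
\begin{equation}\label{partII}
\Pr(\Delta(S)\le t)\le e^{-c_2N/t^2}\qquad\text{for }1\le t\le c_2\sqrt N.
\end{equation}
A generic linear map onto the plane keeps $\Y$ in general position and cannot decrease $\kappa(S)$. We may therefore assume $p=2$. Put $K=\lfloor N/(60t)^2\rfloor$. By taking $c_2$ small, we may assume that $K$, and hence $N$, exceeds any given absolute constant. It suffices to prove the bound $e^{-K/2}$.
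\medskip

Call $x$ \emph{deep} for $S$ if every closed halfplane containing $x$ holds at least $|S|/2-t$ points of $S$. Such a point exists exactly when $\Delta(S)\le t$. For a closed halfplane $H$ put
\[
B(H)=\sum_{y\in\Y}h_H(y),\qquad G(H)=\sum_{y\in\Y}\sigma_yh_H(y),
\]
so that $B(H)+G(H)=4|S\cap H|-2|S|$. If $x$ is deep, then
\begin{equation}\label{deep}
B(H)+G(H)\ge-4t\ \text{ if }x\in H,\qquad B(H)+G(H)\le4t\ \text{ if }x\notin H.
\end{equation}
The second inequality holds because the complement of $H$ then includes a closed halfplane containing $x$.
\medskip

\textbf{(S1)}. \emph{We first consider a fixed point $o$.} Turn a halfplane about $o$ through an angle less than $\pi$, stopping at positions $H_0,\dots,H_K$. A line contains at most two points of $\Y$, and $K(N/(2K)+2)\le N-1$. We can thus arrange that each of the disjoint sets $\Y\cap(H_{j-1}\triangle H_j)$ has at least $N/(2K)$ points. We also choose the boundaries to avoid $\Y\setminus\{o\}$ and to be parallel to no line spanned by $\Y$.
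\medskip

The differences $G(H_j)-G(H_{j-1})$ are independent, and each is twice a sum of at least $N/(2K)$ fair signs. Its possible values are spaced $4$ apart, and each has probability at most $\sqrt{2K/N}\le\sqrt2/(60t)$. It therefore lies in a given interval of length $40t$ with probability at most $11\sqrt2/60<1/e$. Consequently, for any real numbers $b_0,\dots,b_K$,
\begin{equation}\label{tube}
\Pr\big(|G(H_j)-b_j|\le10t\text{ for all }j\big)\le e^{-K}.
\end{equation}
If $o$ is deep, then by considering $H_j$ and the opposite closed halfplane we get
\begin{equation}\label{center}
|B(H_j)+G(H_j)|\le4t+4\le8t\qquad\text{for all }j.
\end{equation}
Hence a fixed point is deep with probability at most $e^{-K}$.
\medskip

\textbf{(S2)}. \emph{Suppose that $K\ge8\log N$.} The set of deep points is the intersection of the convex hulls of all $T\subset S$ with $|T|>|S|/2+t$. Each such $T$ has at least three points. So the set of deep points is either the whole plane or a bounded intersection of halfplanes whose boundaries are spanned by $\Y$. If it is nonempty, it contains one of the at most $N^4$ points at which two lines spanned by $\Y$ cross. Thus $\Pr(\Delta(S)\le t)\le N^4e^{-K}\le e^{-K/2}$.
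\medskip

\textbf{(S3)}. \emph{Suppose that $K<8\log N$.} By (T2), and (T1) applied to $\sup_H|G(H)|/4$, we have $\sup_H|G(H)|\le C\sqrt{NK}$ with probability at least $1-e^{-K}$. Since $\sqrt{NK}\le CKt$, there is an integer $I$ with $6\le I\le CK$ such that
\[
\mathcal{E}_1=\{|G(H)|\le(I-6)t\text{ for all }H\}
\]
has probability at least $1-e^{-K}$. If no subset in $\mathcal{E}_1$ has a deep point, we are done. Otherwise fix one such subset and a deep point $o$ of it. Take $H_0,\dots,H_K$ as in (S1) for this nonrandom point. By \eqref{center}, $|B(H_j)|\le(I+2)t$.
\medskip

As $H_j$ is translated across the plane, $B$ runs from $-N$ to $N$ in steps of $2$. Also $It\le C\sqrt N\log N\le N$. So there are translates $H_{j,-I}\subset\dots\subset H_{j,I}$ of $H_j$ with $|B(H_{j,i})-it|\le1$. The halfplanes $H_{j,i}$ and $H_j$ are nested and differ in at most $2It$ points of $\Y$. Hoeffding's inequality gives
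\[
\Pr\big(|G(H_{j,i})-G(H_j)|>t\big)\le2e^{-t/(16I)}\le e^{-K},
\]
because $t\ge c\sqrt{N/\log N}$ while $IK\le C\log^2N$. Hence the event $\mathcal{E}_2$ that all these differences are at most $t$ in absolute value has probability at least $1-CK^2e^{-K}$.
\medskip

Let $S\in\mathcal{E}_1\cap\mathcal{E}_2$ have a deep point $x$. By \eqref{deep} and the definition of $\mathcal{E}_1$, the point $x$ lies in $H_{j,I}$ but not in $H_{j,-I}$. Let $i_j$ be the least $i$ with $x\in H_{j,i}$. Applying \eqref{deep} to $H_{j,i_j}$ and $H_{j,i_j-1}$, and using $\mathcal{E}_2$, we obtain
\[
-6t\le G(H_j)+i_jt\le7t\qquad\text{for all }j.
\]
The vector $(i_0,\dots,i_K)$ depends only on the position of $x$ relative to $(K+1)(2I+1)$ fixed lines, so it takes at most $CK^4$ values. Applying \eqref{tube} to each of them gives
\[
\Pr(\Delta(S)\le t)\le(1+CK^2+CK^4)e^{-K}\le e^{-K/2}.
\]
This proves \eqref{partII}.
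\medskip

It remains to join the two parts. Take $c\le\min(c_1,c_2/p_1)$ and $1\le t\le c\sqrt{Np}$. If $N/t^2\ge p/c_2^2$, then \eqref{partII} applies. If not, then $p/c_2^2>N/t^2\ge1/(c^2p)$, so $p>p_1$ and \eqref{partI} applies. In either case the exponent is at least an absolute multiple of $p+N/t^2$. Decreasing $c$ completes the proof. \hfill$\Box$
\medskip

Since Theorem 1 holds for every $\Y$, it passes to random samples without any further assumption on their distribution.
\medskip

\textbf{Theorem 2}. There is an absolute constant $c>0$ such that the following holds whenever $X_1,\dots,X_n$ are i.i.d.\ from a smooth distribution on $\R^p$ and $n>p\ge2$.
\begin{itemize}
\item[(a)] For $1\le t\le c\sqrt{np}$, we have $\Pr(\lambda^*\ge1/2-t/n)\le\exp\{-c(p+n/t^2)\}$.
\item[(b)] If $n\ge5$, then $\E\lambda^*\le1/2-c\sqrt{p/n}$.
\end{itemize}

\textbf{Proof}. (a) Let $c_0$ be the constant of Theorem 1, let $c\le c_0/2$, and put $A=p+n/t^2$. Extend the sample to $\Y=\X^{2n}$. A uniform subset of $\Y$ has the same law as $\X^\nu$, where $\nu$ is binomial $(2n,1/2)$ and independent of the observations. If $\Delta(\X^n)\le t$ and $|\nu-n|\le t$, then $\Delta(\X^\nu)\le2t$. Applying Theorem 1 conditionally on $\Y$, we get
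\[
\Pr(\Delta(\X^n)\le t)\,\Pr(|\nu-n|\le t)\le e^{-c_0A/2}.
\]
By Stirling's formula, the second factor is at least $C^{-1}\min(1,t/\sqrt n)\ge C^{-1}A^{-1/2}$. The first is therefore at most $C\sqrt Ae^{-c_0A/2}$. Since $A\ge2\sqrt{np}/t\ge2/c$, this is at most $e^{-cA}$ for small $c$.
\medskip

(b) Keep the constant $c$ of (a). By \eqref{old}, $\Delta(\X^n)\ge0$. If $c\sqrt{np}\ge1$, then (a) gives $\E\Delta(\X^n)\ge(1-e^{-2c})c\sqrt{np}$. Only finitely many pairs $(n,p)$ remain. For each of them we need a positive lower bound on $\E\Delta(\X^n)$ that is free of the distribution. If $p\ge3$ or $n$ is odd, then $\Delta(\X^n)\ge1/2$.
\medskip

Let finally $p=2$ and $n=2r\ge6$. By the theorem of \citet{ES1935}, there is an $N=N(n)$ such that any $N$ points in general position include the vertices $y_0,\dots,y_n$, in cyclic order, of a convex polygon. A point of depth $1/2$ with respect to a convex $n$-gon lies on all its main diagonals. Suppose that $\Delta=0$ both after deleting $y_0$ and after deleting $y_1$. The two $n$-gons share the main diagonals $y_2y_{r+2}$ and $y_3y_{r+3}$, whose crossing must then lie on both $y_0y_{r+1}$ and $y_1y_{r+1}$. This is impossible. So at least one $n$-subset of $\X^N$ has $\Delta\ge1$, and exchangeability gives $\E\Delta(\X^n)\ge1/\binom Nn$. Decreasing $c$ finishes the proof. \hfill$\Box$
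\medskip

\noindent\textbf{Remarks}\\[1ex]
\textbf{(i)} The order $\sqrt{p/n}$ is exact. Suppose that the smooth distribution $P$ is halfspace symmetric, i.e., all closed halfspaces containing some point $\theta$ have probability at least $1/2$. Then (T2) gives $\E D(\theta,\X^n)\ge1/2-C\sqrt{p/n}$. For every such $P$ and all $n,p$ as in Theorem 2(b), therefore,
\[
c\sqrt{p/n}\le1/2-\E\lambda^*\le C\sqrt{p/n}.
\]

\noindent\textbf{(ii)} None of the assumptions in (b) can be dropped. We have $\lambda^*\ge1/2$ when $p=1$, when $(n,p)=(4,2)$, and when $P$ is carried by a line.
\medskip

\noindent\textbf{(iii)} The exponent in (a) has the optimal order when $t$ is of order $\sqrt{np}$, and also throughout $p\le t\le c\sqrt{np}$ when $p$ is fixed. This is shown by a random version of the construction of \citet{Gal1956}.
\medskip

\textbf{Proposition 1}. For each $p\ge2$ there is a smooth distribution on $\R^p$ such that $\Pr(\lambda^*\ge1/2-t/n)\ge\exp(-3np^2/t^2)$ for all $n$ and all $t\ge p$.
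\medskip

\textbf{Proof}. Let $X=\varepsilon R\,(1,T,\dots,T^{p-1})^\top$, where $\varepsilon,R,T$ are independent and uniform on $\{-1,1\}$, $[1,2]$ and $[0,1]$. This distribution is smooth. Label the sample so that $T_1<\dots<T_n$. Then $W_k=\varepsilon_1+\dots+\varepsilon_k$ is a simple random walk.
\medskip

Given $u\ne0$, let $s_i$ be the sign of the polynomial $\sum_lu_lT^{l-1}$ just to the right of $T_i$. The sequence $(s_i)$ consists of at most $p$ constant blocks, so
\begin{equation}\label{blocks}
\#\{i:u^\top X_i\ge0\}\ge\frac n2+\frac12\sum_i\varepsilon_is_i\ge\frac n2-p\max_{k\le n}|W_k|.
\end{equation}
Put $r=\lfloor t/p\rfloor$ and $\alpha=\pi/(2r+2)\le\pi/4$. Stopping the martingale $\cos(\alpha W_k)/\cos^k\alpha$ when $|W_k|$ reaches $r+1$, we obtain
\[
\Pr\Big(\max_{k\le n}|W_k|\le r\Big)\ge\cos^n\alpha\ge e^{-n\alpha^2}\ge e^{-3np^2/t^2}.
\]
On this event the origin has depth at least $1/2-t/n$. \hfill$\Box$

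\section{Can a point outside the sample reach the largest depth?}

We return to a fixed data set. The two values in \eqref{LLZ} differ when $n-p$ is even, and \eqref{LLZ} permits the larger one whenever $\M$ has empty interior. The next theorem shows that it can occur in only one way.
\medskip

\textbf{Theorem 3}. Let $\X^n\subset\R^p$ be in general position, with $p\ge3$ and $n\ge p+3$. Then $nD(x,\X^n)\le\lfloor(n-p+1)/2\rfloor$ for every $x\notin\X^n$. Consequently,
\[
n\lambda^*\le
\begin{cases}
\lfloor (n-p+2)/2\rfloor, & \M=\{X_i\}\text{ for some }i,\\
\lfloor (n-p+1)/2\rfloor, & \text{otherwise}.
\end{cases}
\]

We shall find a hyperplane through $x$ that contains exactly $p-1$ observations, and then tilt it as in LLZ16 and \citet{DM2016}. The hyperplane comes from the Sylvester--Gallai theorem: for any finite noncollinear set in the real projective plane, some line contains exactly two of its points \citep[see][]{BM1990}.
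\medskip

\textbf{Proof}. Call a family of nonzero vectors in a $q$-dimensional space \emph{sparse} if each linear subspace of dimension $s<q$ contains at most $s+1$ of its members.
\medskip

\textbf{(S1)}. \emph{If $q\ge3$ and a sparse family has at least $q+3$ members, then some $q-1$ of them span a hyperplane that contains no other member.}
\medskip

At most one line through the origin contains two members, since two such lines would put four members in a plane. Let $q=3$, and set this pair aside if it exists. At least four pairwise nonparallel vectors remain, and they do not all lie in a plane. By the Sylvester--Gallai theorem, some plane through the origin contains exactly two of them. If it contained a vector that was set aside, it would contain both, and so four members in all. Hence it is the required plane.
\medskip

For $q>3$, pick a member $v$ that is parallel to no other, and pass to the quotient by its span. The images of the other members are nonzero, and there are at least $(q-1)+3$ of them. A subspace of dimension $s<q-1$ in the quotient lifts to a subspace with at most $s+2$ members, one of which is $v$. So the images form a sparse family. By induction they have a hyperplane as claimed, and its preimage is the one we need.
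\medskip

\textbf{(S2)}. \emph{We apply (S1) to the vectors $v_i=X_i-x$.} They are nonzero, and they are sparse by general position. We get $u\ne0$ such that $u^\top v_i=0$ for exactly $p-1$ indices, the corresponding $v_i$ being linearly independent. Replacing $u$ by $-u$ if necessary, we have $u^\top v_i>0$ for at most $\lfloor(n-p+1)/2\rfloor$ indices. Choose $w$ with $w^\top v_i=-1$ whenever $u^\top v_i=0$. For small $\epsilon>0$, the halfspace $\{z:(u+\epsilon w)^\top(z-x)\ge0\}$ contains exactly those $X_i$ with $u^\top v_i>0$. This proves the first assertion.
\medskip

Being convex, $\M$ contains a point outside $\X^n$ unless it is a single observation. In the latter case we use \eqref{LLZ}. \hfill$\Box$
\medskip

\noindent\textbf{Remarks}\\[1ex]
\textbf{(i)} Both values are attained for all admissible $n$ and $p$. For the first, see \citet{BPS2021}. For the second, scale Gale's vectors $(-1)^i(1,i,\dots,i^{p-1})^\top$, $1\le i\le n$, to unit length. An alternating block of signs sums to at most $1$ in absolute value. So the first inequality in \eqref{blocks} shows that every closed halfspace containing the origin holds at least $\lceil(n-p)/2\rceil=\lfloor(n-p+1)/2\rfloor$ points. Any $p$ of the vectors are linearly independent, so this property survives a small perturbation into general position. The points stay in convex position, so each has depth $1/n$ and none belongs to $\M$.
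\medskip

\noindent\textbf{(ii)} Both restrictions are needed. For $p=2$ and even $n$, the center of a regular $n$-gon has depth $1/2$. For $n=p+2$ points in convex position, the Radon point has depth $2/n$.
\medskip

\noindent\textbf{(iii)} Theorem 3 of LLZ16 asserts that $\M$ is a singleton whenever $n\lambda^*=\lfloor(n-p+2)/2\rfloor$. \citet{PLN2022} gave a counterexample with $(n,p)=(8,3)$. For $p\ge3$ and even $n-p\ge4$, our Theorem 3 shows that the assertion is true, and that the singleton is an observation.

\section{Concluding remarks}

General position alone keeps the maximum depth about $p/(2n)$ below $1/2$ in the worst case, but at least $c\sqrt{p/n}$ below it in the typical case. For samples from smooth halfspace symmetric distributions, this determines the expected gap up to absolute constants, uniformly in the sample size, the dimension and the distribution.
\medskip

Two questions are left open. First, the constant $c$ that our proof provides is small. Theorem 2 thus improves on \eqref{LLZ} numerically only when $n/p$ is large, and a better constant would be needed to shorten the search for $\M$ in practice. Second, when $p$ grows and $t$ is much smaller than $\sqrt{np}$, the exponent $p+n/t^2$ of Theorem 2 is below the exponent $np^2/t^2$ of Proposition 1. We expect the latter to be the true order, but have not proved it.

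\end{document}
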